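\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\title{Total Variation and the Error of\\ Greedy Minimum Entropy Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two greedy algorithms that Kocaoglu, Dimakis, Vishwanath and Hassibi proposed for minimum entropy coupling, the optimization problem behind entropic causal inference. They bounded the error of their second, two-phase algorithm using the total variation distance $T$ between the sorted marginals. That bound is at least one bit and can grow with the number of states, and they expected that a tighter one could be proved.

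For two marginals we find the best possible bounds in terms of $T$. Over all finite alphabets, the worst-case additive error of the two-phase algorithm is exactly the binary entropy $h_2(T)$. The worst-case error of the original greedy algorithm is polynomially larger for small $T$: it equals $(2^{1/3}/3+o(1))\,T^{2/3}\log(1/T)$ as $T\to0$. This lower bound comes from marginals that differ only in that one state is split into equal parts.

For any number of marginals, we bound the two errors by $h_2(T)+T\log e$ and $2\sqrt T\log e$, respectively. The first bound is tight to leading order as $T\to0$. We do not know whether the second is.
\end{abstract}

\section{Introduction}
Entropic causal inference \cite{KDVH17a} chooses between the models $Y=f(X,E)$ and $X=\tilde f(Y,\tilde E)$ by comparing the randomness that they need. The least entropy of an exogenous variable $E$, independent of $X$, is the least entropy of a coupling of the conditional distributions of $Y$ given $X$. Computing this quantity is NP-hard \cite{KSS12}, and in practice it is estimated greedily.

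Kocaoglu et al.\ \cite{KDVH17b} consider two greedy algorithms for $m$ marginals on $n$ states. The original one repeatedly matches the largest remaining states. The \emph{two-phase} variant first matches the sorted marginals coordinate by coordinate, and then runs the original algorithm on the leftover vectors $\mat l_1,\dots,\mat l_m$. These vectors have a common mass $T$, which for $m=2$ is the total variation distance between the sorted marginals. Theorems 2 and 3 of \cite{KDVH17b} bound the additive error of the variant by
\begin{equation}
\label{eq:old}
1-(m-1)T\log(1/T)+\sum\nolimits_j h(\mat l_j)-\max\nolimits_j h(\mat l_j),
\end{equation}
where $h$ is the entropy of an unnormalized vector. This expression is never below one bit and can be of order $\log n$. The authors close by suggesting that a tighter guarantee holds.

The parameter $T$ has a causal meaning. It vanishes exactly when the conditional distributions are relabelings of one another, as in an additive noise model on a cyclic group \cite{PJS11}, and both algorithms are then optimal. It is small when the mechanism is close to such a model, and in particular when $X$ has only a weak effect on $Y$. It is therefore natural to ask how fast the error vanishes with $T$.

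In this work we answer this question for two marginals. The worst-case error of the two-phase algorithm is exactly
\[
h_2(T)=T\log\frac1T+(1-T)\log\frac1{1-T}
\]
for every $T\in(0,1)$. Thus (\ref{eq:old}) can be replaced by $h_2(T)$, and by no smaller function of $T$. The variant was introduced to simplify the analysis, so one might expect the same guarantee for the original algorithm. We show that this is false. The worst-case error of the original algorithm is
\[
\Big(\frac{2^{1/3}}{3}+o(1)\Big)\,T^{2/3}\log\frac1T\qquad\text{as }T\to0 .
\]
In our example a mass of about $T$ passes back and forth between the two marginals on the order of $T^{-1/3}$ times, and is cut into smaller pieces each time. For $m\ge3$ we prove upper bounds that are independent of $m$ and $n$ and vanish with $T$, but we do not determine the exact worst case.

Section \ref{sec:related} reviews the known guarantees, and Section \ref{sec:background} defines the problem and the algorithms. In Section \ref{sec:twophase} we analyze the two-phase algorithm, and in Section \ref{sec:greedy} the original one. Each of these two sections ends with the family of distributions that gives the lower bound.

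\section{Related Work}
\label{sec:related}
Cicalese et al.\ \cite{CGV17} used majorization to couple two marginals within one bit of the optimum. Li \cite{Li21} obtained two bits for any number of marginals. For the original greedy algorithm, Rossi \cite{Rossi19} proved a one-bit guarantee for $m=2$, and Compton \cite{Compton22} proved $\log e$ bits for all $m$. Compton et al.\ \cite{CKQGK23} improved these to $(\log e)/e\approx0.53$ and $(1+\log e)/2\approx1.22$ bits, using a lower bound on the optimum that was also found by Shkel and Yadav \cite{SY23}. They also gave two marginals on which the greedy error is $0.4$ bits \cite[Appendix H.2]{CKQGK23}.

These guarantees are constants and do not improve as the marginals approach each other. Our bound for the two-phase algorithm is smaller than those of \cite{CKQGK23} when $T\le0.12$ for $m=2$, and when $T\le0.25$ for general $m$. Our bound for the original algorithm is below $1.22$ for every $m$ when $T\le0.17$. We know of no earlier improvement of (\ref{eq:old}) for the two-phase algorithm, and of no earlier determination of the dependence on $T$ for either algorithm.

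Another line of work designs approximation schemes. Compton \cite{Compton25} gave one for fixed $m$, and Wang \cite{Wang26} gave one for arbitrary $m$. Their running time bounds are exponential in the inverse of the accuracy. They are different algorithms from the two studied here.

Our proofs borrow three ideas. The first phase of the variant fills the diagonal of a maximal coupling, and Sason \cite{Sason12} used maximal couplings to compare entropies in terms of total variation. Bounding the entropy of a coupling by grouping its entries and applying majorization is due to \cite{CGV17}. Bounding the mass left by the greedy algorithm with truncated sums is due to \cite{CKQGK23}.

\section{Background}
\label{sec:background}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. Bold letters denote finite nonnegative vectors, which we pad with zeros when needed. We put $h(\mat v)=-\sum_i v(i)\log v(i)$, and write $H(\mat v)$ instead when $\mat v$ sums to one. Let $S_{\mat v}(k)$ be the sum of the $k$ largest entries of $\mat v$. For $t>0$ let
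\[
N_{\mat v}(t)=|\{i:v(i)>t\}|,\qquad
\Phi_{\mat v}(t)=\sum_i\min\{v(i),t\}=\int_0^tN_{\mat v}(u)\,du .
\]
Integrating term by term, we see that every probability vector satisfies
\begin{equation}
\label{eq:integral}
\int_0^1\Phi_{\mat v}(t)\,\frac{dt}{t}=1+H(\mat v)\ln2 .
\end{equation}

\subsection{Minimum Entropy Coupling}
Let $\mat p_1,\dots,\mat p_m$ be probability vectors on $[n]$, each sorted in nonincreasing order. A \emph{coupling} is a distribution on $[n]^m$ with these marginals. We write $H^*$ for the least entropy of a coupling. Define
\[
c(i)=\min_jp_j(i),\qquad \mat l_j=\mat p_j-\mat c,\qquad T=1-\sum_ic(i).
\]
We call $T$ the \emph{distance} of the marginals. Since they are sorted, $N_{\mat c}=\min_jN_{\mat p_j}$, and so
\begin{equation}
\label{eq:distance}
T=\int_0^\infty\big(N_{\mat p_1}(t)-\min\nolimits_jN_{\mat p_j}(t)\big)\,dt .
\end{equation}
The only information that we need about the optimum is the following standard fact \cite{CGV17}.

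\begin{lemma}
\label{lem:major}
Let $\mat q$ be the vector of entries of a coupling. Then $S_{\mat q}(k)\le S_{\mat p_j}(k)$ and $\Phi_{\mat q}(t)\ge\Phi_{\mat p_j}(t)$ for all $j$, $k$ and $t$.
\end{lemma}
\begin{proof}
The entries of $\mat p_j$ are the sums of the groups in a partition of the entries of $\mat q$. Any $k$ entries of $\mat q$ lie in at most $k$ groups, and the function $x\mapsto\min\{x,t\}$ is subadditive.
\end{proof}

\subsection{The Two Greedy Algorithms}
We keep the numbering of \cite{KDVH17b}: Algorithm \ref{alg:greedy} is the original algorithm, and Algorithm \ref{alg:two} is the two-phase variant.

\begin{algorithm}[ht!]
\caption{Greedy coupling}
\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{Input:} nonnegative vectors $\mat v_1,\dots,\mat v_m$ of equal total mass.
\While{some mass remains}
\State For each $j$, choose an index $i_j$ of a largest entry of $\mat v_j$.
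\State Give the cell $(i_1,\dots,i_m)$ the weight $\min_jv_j(i_j)$.
\State Subtract this weight from every $v_j(i_j)$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{Two-phase greedy coupling}
\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input:} sorted marginals $\mat p_1,\dots,\mat p_m$.
\State \textbf{Phase I:} for each $i\in[n]$, give the cell $(i,\dots,i)$ the weight $c(i)$.
\State \textbf{Phase II:} run Algorithm \ref{alg:greedy} on $\mat l_1,\dots,\mat l_m$.
\end{algorithmic}
\end{algorithm}

The weights chosen by Algorithm \ref{alg:greedy} form a nonincreasing vector $\mat g$, which does not depend on how ties are broken. In both algorithms every assignment exhausts a state, so no cell is used twice. The entropy of the output is therefore the entropy of the list of weights.

\begin{definition}
The \emph{error} of an algorithm is $H(U)-H^*$, where $U$ is its output. We write $\Delta_1(m,T)$ and $\Delta_2(m,T)$ for the supremum of the errors of Algorithms \ref{alg:greedy} and \ref{alg:two}, respectively, over all $n$ and all $m$ marginals on $[n]$ with distance $T$.
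\end{definition}

Repeating a marginal does not change $T$, $H^*$ or the weights. Hence both suprema are nondecreasing in $m$.

\section{Approximation Guarantee for the Two-Phase Algorithm}
\label{sec:twophase}
In this section we prove the following theorem.

\begin{theorem}
\label{thm:two}
For all $m\ge2$ and $0<T<1$,
\[
h_2(T)\le\Delta_2(m,T)\le h_2(T)+T\log\min\{m-1,e\}.
\]
In particular, $\Delta_2(2,T)=h_2(T)$.
\end{theorem}

Since $\max_T\,(h_2(T)+T\log\gamma)=\log(1+\gamma)$, the error of Algorithm \ref{alg:two} is always at most $\log(1+e)<1.9$ bits. For two marginals its supremum is exactly one bit.

\subsection{The Upper Bound}
The main observation is that at every index at least one of the leftover vectors vanishes. The next lemma lets us use this.

\begin{lemma}
\label{lem:prefix}
Let $\mat g$ be the weights of Algorithm \ref{alg:greedy} on $\mat v_1,\dots,\mat v_m$. For all nonnegative integers $k_1,\dots,k_m$,
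\[
S_{\mat g}(k_1+\dots+k_m)\ge\min_jS_{\mat v_j}(k_j).
\]
\end{lemma}
\begin{proof}
We use induction on $\sum_jk_j$. The claim is trivial if some $k_j$ is zero or if there is no mass. Otherwise, let $\mat v_j'$ be the vectors after the first step. This step exhausts a largest entry of some vector, say $\mat v_1$. Then
\[
S_{\mat v_1'}(k_1-1)=S_{\mat v_1}(k_1)-g(1),\qquad
S_{\mat v_j'}(k_j)\ge S_{\mat v_j}(k_j)-g(1)\quad(j\ne1).
\]
By induction, the next $\sum_jk_j-1$ weights sum to at least $\min_jS_{\mat v_j}(k_j)-g(1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:two}]
Let $\mat q$ be an optimal coupling, and let $\mat g$ be the weights of Phase II.

\emph{The bound with $m-1$.} Fix $k$, and let $k_j$ be the number of indices $i\le k$ with $l_j(i)>0$. Then $\sum_jk_j\le(m-1)k$, so Lemma \ref{lem:prefix} gives
\[
S_{\mat g}((m-1)k)\ge\min_j\sum_{i\le k}l_j(i).
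\]
Group the $i$th weight of Phase I with the $i$th run of $m-1$ weights of Phase II. The groups have masses
\[
z(i)=c(i)+\sum_{s=(m-1)(i-1)+1}^{(m-1)i}g(s).
\]
By Lemma \ref{lem:major},
\[
\sum_{i\le k}z(i)\ge\min_j\sum_{i\le k}\big(c(i)+l_j(i)\big)=\min_jS_{\mat p_j}(k)\ge S_{\mat q}(k).
\]
Thus $\mat z$ majorizes $\mat q$, and $H(\mat z)\le H^*$ by the Schur concavity of entropy. A random cell of $U$ is determined by its group, its phase and, in Phase II, its position in the run. Phase II has probability $T$. Hence
\[
H(U)\le H(\mat z)+h_2(T)+T\log(m-1)\le H^*+h_2(T)+T\log(m-1).
\]

\emph{The bound with $e$.} At the first step of Phase II whose weight is at most $t$, some vector has no remaining entry above $t$. As in \cite[Eq.~(4)]{CKQGK23}, it follows that
\begin{equation}
\label{eq:remaining}
\sum_{s:\,g(s)\le t}g(s)\le\max_j\Phi_{\mat l_j}(t).
\end{equation}
For $x,y\ge0$ we have $\min\{x+y,t\}\ge\min\{x,(1-T)t\}+\min\{y,Tt\}$. So for every $j$,
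\[
\Phi_{\mat q}(t)\ge\Phi_{\mat p_j}(t)\ge\Phi_{\mat c}((1-T)t)+\Phi_{\mat l_j}(Tt).
\]
Let $\hat{\mat c}=\mat c/(1-T)$ and $\hat{\mat g}=\mat g/T$. Maximizing over $j$ and using (\ref{eq:remaining}), we get
\[
\Phi_{\mat q}(t)\ge(1-T)\Phi_{\hat{\mat c}}(t)+T\sum_{s:\,\hat g(s)\le t}\hat g(s).
\]
Integrate against $dt/t$ over $(0,1]$. By (\ref{eq:integral}),
\[
H^*+T\log e\ge(1-T)H(\hat{\mat c})+TH(\hat{\mat g})=H(U)-h_2(T).\qedhere
\]
\end{proof}

\subsection{A matching family of distributions}
Merging a few large states shifts the rank of every other state. If the probabilities decay geometrically, Phase I then splits almost every state in the same proportion.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:two}]
It suffices to take $m=2$. Let $K$ be an integer so large that $\mu=TK/(K-1)<1$, and let $R\ge1$. The marginal $\mat p_1$ begins with blocks $r=0,\dots,R$, where block $r$ consists of $K$ states of probability $\mu(1-\mu)^r/K$. The remaining mass $(1-\mu)^{R+1}$ is spread over finitely many smaller states. The marginal $\mat p_2$ is obtained by merging block $0$ into one state. The second variable can be taken to be a function of the first, so $H^*=H(\mat p_1)$.

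We have $p_2(1)=\mu$, and $p_2(i)=p_1(i+K-1)\le p_1(i)$ for $i\ge2$. Thus $\mat l_2$ has a single nonzero entry, equal to $\mu-\mu/K=T$. The distance is $T$, and the weights of Phase II are the nonzero entries of $\mat l_1$. Therefore
\[
H(U)-H^*=h(\mat c)+h(\mat l_1)-H(\mat p_1)=\sum_ip_1(i)\,h_2\Big(\frac{c(i)}{p_1(i)}\Big).
\]
If $i$ lies in a block $r<R$ and is not the first index of that block, then $c(i)/p_1(i)=1-\mu$. So the error is at least
\[
(1-1/K)\big(1-(1-\mu)^R\big)h_2(\mu),
\]
which tends to $h_2(T)$ as $K,R\to\infty$.
\end{proof}

Algorithm \ref{alg:greedy} is optimal on this family. Its first $K$ steps match block $0$ with the merged state, and what remains of the two marginals is identical.

\section{The Original Algorithm Has a Larger Error on Nearby Marginals}
\label{sec:greedy}
We now turn to Algorithm \ref{alg:greedy} and prove two theorems.

\begin{theorem}
\label{thm:greedy}
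As $T\to0$,
\[
\Delta_1(2,T)=\Big(\frac{2^{1/3}}3+o(1)\Big)\,T^{2/3}\log\frac1T .
\]
\end{theorem}

\begin{theorem}
\label{thm:many}
For all $m\ge2$ and $0<T<1$, we have $\Delta_1(m,T)\le2\sqrt T\log e$.
\end{theorem}

\subsection{Characterization of the Greedy Error}
Run Algorithm \ref{alg:greedy} on $\mat p_1,\dots,\mat p_m$. Let $x_j(s)$ be the largest remaining entry of marginal $j$ before step $s$. It is nonincreasing in $s$. The weight of step $s$ is $g(s)=\min_jx_j(s)$, and the step leaves a \emph{remainder} $r_j(s)=x_j(s)-g(s)$ in marginal $j$. Every state is eventually exhausted. Telescoping along each state gives
\begin{equation}
\label{eq:telescope}
\sum_i\varphi(p_j(i))=\sum_s\big[\varphi(x_j(s))-\varphi(r_j(s))\big]
\end{equation}
for every function $\varphi$ with $\varphi(0)=0$. Define the following functions on $(0,\infty)$:
\[
A_j=N_{\mat r_j},\qquad A=\min_jA_j,\qquad D=N_{\mat g}-N_{\mat c},\qquad
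\Psi=\Phi_{\mat g}-\max_j\Phi_{\mat p_j}.
\]
Thus $A_j(t)$ counts the remainders larger than $t$ in marginal $j$. The functions $A_j$, $A$ and $N_{\mat g}$ are nonincreasing, right-continuous step functions with finitely many jumps. The continuous function $\Psi$ bounds the error at each scale.

\begin{lemma}
\label{lem:char}
The following hold for any number of marginals.
\begin{enumerate}
\item[(i)] $\Psi\ge0$ and $H(\mat g)-H^*\le(\log e)\int_0^\infty\Psi(t)\,dt/t$.
\item[(ii)] $0\le A\le D$, $\int_0^\infty D=T$ and $\int_0^\infty N_{\mat g}=1$.
\item[(iii)] $\Psi(t')\le\Psi(t)+\int_t^{t'}D$ whenever $t\le t'$.
\item[(iv)] For every $j$ and all $0<\tau<\theta$,
\begin{equation}
\label{eq:key}
\Psi(\theta)\le\tau N_{\mat g}(\theta-\tau)+\int_\tau^\theta A_j(u)\,du .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Lemma \ref{lem:major} to $\mat g$ and to an optimal coupling, and use (\ref{eq:integral}).

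(ii) The two integrals are determined by the masses of $\mat g$ and $\mat c$. For the inequality, fix $t$ and let $k=N_{\mat g}(t)$. Choose $j$ with $x_j(k+1)=g(k+1)\le t$, or any $j$ if there are only $k$ steps. Then $N_{\mat x_j}(t)=k$. With $\varphi(x)=\mathbf 1\{x>t\}$, identity (\ref{eq:telescope}) gives $N_{\mat p_j}(t)=k-A_j(t)$. Hence $D(t)\ge k-N_{\mat p_j}(t)=A_j(t)\ge A(t)$.

(iii) The function $\Psi$ is the minimum of the functions $\Phi_{\mat g}-\Phi_{\mat p_j}$. Each of these has right derivative $N_{\mat g}-N_{\mat p_j}\le D$.

(iv) By (\ref{eq:telescope}), $\Phi_{\mat g}(\theta)-\Phi_{\mat p_j}(\theta)=\sum_s\psi(g(s),r_j(s))$, where
\[
\psi(g,r)=\min\{g,\theta\}+\min\{r,\theta\}-\min\{g+r,\theta\}.
\]
If $g+r\le\theta$, then $\psi=0$. Otherwise $\psi=\min\{g,\theta\}+\min\{r,\theta\}-\theta$. This is at most $\min\{r,\theta\}$, and it is at most $\min\{r,\theta\}-\tau$ when $g\le\theta-\tau$. So in all cases
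\[
\psi(g,r)\le\tau\,\mathbf 1\{g>\theta-\tau\}+\int_\tau^\theta\mathbf 1\{r>u\}\,du .
\]
Summing over the steps gives (\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Fix $0<\varepsilon<1$. In (\ref{eq:key}) take $\tau=\varepsilon\theta$, and choose $j$ with $A_j(\tau)=A(\tau)$. Then
\[
\Psi(\theta)/\theta\le\varepsilon N_{\mat g}((1-\varepsilon)\theta)+(1-\varepsilon)A(\varepsilon\theta).
\]
By Lemma \ref{lem:char}(ii), the integral of the right side over $(0,\infty)$ is at most $\frac{\varepsilon}{1-\varepsilon}+\frac{1-\varepsilon}{\varepsilon}T$. Choose $\varepsilon/(1-\varepsilon)=\sqrt T$ and apply Lemma \ref{lem:char}(i).
\end{proof}

\subsection{The Upper Bound for Two Marginals}
We think of $\int D=T$ and $\int N_{\mat g}=1$ as two budgets. The next lemma says how much of them is needed to keep $\Psi$ large over a long range of scales. Its proof shows that when little is spent, the two marginals must take turns holding the remainders. It then bounds the cost of each turn.

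\begin{lemma}
\label{lem:window}
For every integer $\lambda\ge20$ there is a $\beta_0$ with the following property. For any two marginals, any $\beta\ge\beta_0$ and any interval $I=[a,a\beta^\lambda]$ with $a>0$,
\[
(\lambda-12)\min_I\Psi\le\frac23\Big(\beta\int_ID+\frac1{\beta^2}\int_IN_{\mat g}\Big).
\]
\end{lemma}
\begin{proof}
Write $M=\min_I\Psi$, $\Lambda=\int_ID$ and $C=\int_IN_{\mat g}$, and suppose that the inequality fails. Then
\begin{equation}
\label{eq:budgets}
M>0,\qquad\Lambda=O(M/\beta),\qquad C=O(M\beta^2).
\end{equation}
In this proof, asymptotic notation refers to $\beta\to\infty$, and the implied bounds depend only on $\lambda$. Put
\[
\kappa=\beta^{3/4},\qquad J=[a\beta,a\beta^\lambda],\qquad M'=M-\kappa\Lambda-4C/\kappa^3 .
\]
By (\ref{eq:budgets}), $M'=(1-o(1))M$.

\emph{Step 1: heavy and light points.} Call marginal $j$ \emph{heavy} at $u$ if $A_j(u)>A(u/\kappa)$, and \emph{light} at $u$ otherwise. We use three facts.
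\begin{enumerate}
\item[(a)] The integral of $A_j$ over the points of $J$ at which $j$ is light is at most $\kappa\Lambda$.

Indeed, it is at most $\int_JA(u/\kappa)\,du\le\kappa\int_IA$, and $A\le D$.

\item[(b)] Let $[\tau,\theta]\subseteq J$ with $\theta\ge\kappa^3\tau$. For each $j$, the integral of $A_j$ over the points of $[\tau,\theta]$ at which $j$ is heavy is at least $M'$.

Indeed, $N_{\mat g}(\theta-\tau)\le N_{\mat g}(\theta/2)\le\frac4\theta\int_{\theta/4}^{\theta/2}N_{\mat g}\le4C/\theta$. So (\ref{eq:key}) gives $\int_\tau^\theta A_j\ge M-4C/\kappa^3$, and we subtract the bound in (a).

\item[(c)] If $j$ is heavy at $u$, then the other marginal $j'$ satisfies $A_{j'}=A$ on $[u/\kappa,u]$. In particular, $j'$ is light on this interval.

Indeed, for $v$ in the interval, $A_j(v)\ge A_j(u)>A(u/\kappa)\ge A(v)$, so $j'$ attains the minimum that defines $A(v)$. This is where we use $m=2$.
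\end{enumerate}

\emph{Step 2: the turns.} Let $j_i=1$ for odd $i$ and $j_i=2$ for even $i$. Put $t_0=a\beta^\lambda$ and
\[
t_i=\sup\{u\in[a\beta,t_{i-1}):\ j_i\text{ is heavy at }u\},
\]
for as long as this set is nonempty. The set is a finite union of intervals of the form $[u,u')$, so $j_i$ is heavy at all points just below $t_i$. By (c), for $i\ge1$,
\begin{equation}
\label{eq:below}
A_{j_{i+1}}=A\quad\text{on }[t_i/\kappa,t_i).
\end{equation}
Hence $t_{i+1}\le t_i/\kappa$ for $i\ge1$, and the sequence ends at some $t_k$.

By construction, $j_{i+1}$ is light on $[t_{i+1},t_i)$, and $j_{k+1}$ is light on $[a\beta,t_k)$. So by (b), each of the $k+1$ ratios $t_0/t_1,\dots,t_{k-1}/t_k,t_k/(a\beta)$ is less than $\kappa^3=\beta^{9/4}$. Their product is $\beta^{\lambda-1}$. It follows that $k\ge8$ and
\begin{equation}
\label{eq:span}
t_3/t_k\ge\beta^{\lambda-1}/\kappa^{12}=\beta^{\lambda-10}.
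\end{equation}

For $1\le i\le k$, let $\alpha_i$ be the left limit of $A$ at $t_i$, and let $w_i=\alpha_it_i$. By (\ref{eq:below}) and monotonicity,
\begin{equation}
\label{eq:cap}
A_{j_{i+1}}(u)\le\alpha_i\quad\text{for }u\ge t_i .
\end{equation}
The intervals $[t_i/\kappa,t_i)$, $1\le i\le k$, are disjoint subsets of $I$, and $D\ge A\ge\alpha_i$ on the $i$th of them. Therefore
\begin{equation}
\label{eq:loss}
(1-1/\kappa)\sum_{i=1}^kw_i\le\Lambda .
\end{equation}

\emph{Step 3: the cost of a turn.} Let $2\le i\le k-2$, and apply (b) to marginal $j_i$ on $[t_{i+2},t_{i-1}]$. This marginal is light on $[t_{i+2},t_{i+1})$ and on $[t_i,t_{i-1})$. On the interval between these two, $A_{j_i}\le\alpha_{i+1}$ by (\ref{eq:cap}). Thus
\begin{equation}
\label{eq:mass}
\alpha_{i+1}t_i\ge M'\qquad(2\le i\le k-2).
\end{equation}

Now let $3\le i\le k-1$ and $y\in[t_i,t_{i-1}]$. Apply (\ref{eq:key}) to marginal $j_{i+1}$ with $\tau=t_{i+1}$ and $\theta=y+t_{i+1}$. Here $\theta\le2t_2\le t_1$, so $\theta\in I$. We bound the integral below $t_i$ by (a), and above $t_i$ by (\ref{eq:cap}). This gives $M\le t_{i+1}N_{\mat g}(y)+\kappa\Lambda+\alpha_iy$, and so
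\[
N_{\mat g}(y)\ge\frac{M'-\alpha_iy}{t_{i+1}} .
\]
We have $\alpha_it_i=w_i=o(M)$ by (\ref{eq:budgets}) and (\ref{eq:loss}), and $\alpha_it_{i-1}\ge M'$ by (\ref{eq:mass}). Hence $M'/\alpha_i\in[t_i,t_{i-1}]$. Integrating from $t_i$ to $M'/\alpha_i$, we get
\[
C_i:=\int_{t_i}^{t_{i-1}}N_{\mat g}\ \ge\ \frac{(M'-w_i)^2}{2\alpha_it_{i+1}} .
\]
Multiplying by $2w_i$ gives
\begin{equation}
\label{eq:cost}
2C_iw_i\ge(1-o(1))\,M^2\,\frac{t_i}{t_{i+1}}\qquad(3\le i\le k-1).
\end{equation}

\emph{Step 4: summing over the turns.} By (\ref{eq:budgets}) and (\ref{eq:loss}), the left side of (\ref{eq:cost}) is $O(M^2\beta)$. So $t_3/t_k$ is a product of $k-3$ ratios, each of which is $O(\beta)$. For large $\beta$, (\ref{eq:span}) then forces $k-3\ge\lambda-10$.

Consequently there are at least $\lambda-11$ indices $i$ with $3\le i\le k-2$. For each of them, multiply (\ref{eq:cost}) by $w_{i+1}=\alpha_{i+1}t_{i+1}$ and use (\ref{eq:mass}). This gives $2C_iw_iw_{i+1}\ge(1-o(1))M^3$. By the inequality of arithmetic and geometric means,
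\[
(1-o(1))M\le\frac13\Big(\beta w_i+\beta w_{i+1}+\frac{2C_i}{\beta^2}\Big).
\]
We sum over these indices, using (\ref{eq:loss}) and $\sum_iC_i\le C$, and obtain
\[
(1-o(1))(\lambda-11)M\le\frac23\Big(\beta\Lambda+\frac C{\beta^2}\Big)<(\lambda-12)M .
\]
This is a contradiction once $\beta$ is large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:greedy}]
Fix an integer $\lambda\ge20$. Let $\beta=(2/T)^{1/3}$, with $T$ small enough that Lemma \ref{lem:window} applies. For $\nu\in\mathbb Z$ put $I_\nu=[\beta^{\lambda\nu},\beta^{\lambda(\nu+1)}]$. By Lemma \ref{lem:char}(iii),
\[
\Psi(t)\le\min_{I_\nu}\Psi+\int_{I_\nu\cup I_{\nu+1}}D\qquad\text{for }t\in I_{\nu+1}.
\]
Each of these intervals has measure $\lambda\ln\beta$ under $dt/t$. Lemmas \ref{lem:char} and \ref{lem:window} now give
\[
H(\mat g)-H^*\le\lambda\log\beta\,\Big[\frac23\cdot\frac{\beta T+\beta^{-2}}{\lambda-12}+2T\Big]
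=\Big(\frac\lambda{\lambda-12}+\frac{2\lambda}\beta\Big)\,T\beta\log\beta ,
\]
where we used $\beta^{-2}=\beta T/2$. Finally,
\begin{equation}
\label{eq:asymptotic}
T\beta\log\beta=\frac{2^{1/3}}3\,T^{2/3}\log\frac2T .
\end{equation}
Let $T\to0$ and then $\lambda\to\infty$.
\end{proof}

\subsection{A worst-case family of distributions}
We start with one state in the first marginal, and $b$ equal parts of it in the second. We then add the same states to both marginals. These added states are arranged so that the algorithm matches each of them with a slightly larger one, which keeps producing small remainders.

\begin{lemma}
\label{lem:example}
Let $b\ge2$ and $R\ge1$ be integers, and let $0<T\le2/(b^3+b^2-b)$. There are two marginals with distance $T$, the second obtained from the first by splitting one state into $b$ equal parts, on which the error of Algorithm \ref{alg:greedy} is exactly
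\[
\big(1-(1-1/b)^R\big)\,Tb\log b .
\]
\end{lemma}
\begin{proof}
We work with unnormalized masses. Put $\rho=1-1/b$ and $K_i=(b-1)^i$, so that $K_ib^{-i}=\rho^i$. For $0\le i<R$, let the multiset $W_i$ consist of $K_i$ copies of each of the numbers
\[
k\,b^{-(i+2)},\qquad k=b+1,\dots,b^2-1 .
\]
These numbers lie strictly between $b^{-(i+1)}$ and $b^{-i}$. The mass of $W_i$ is $\rho^i(b^3-2b-1)/(2b)$. Let $Z=\rho/T$. Since $\sum_{i<R}\rho^i<b$, the assumption on $T$ gives
\[
1+\sum_{i<R}\operatorname{mass}(W_i)<\frac{b^3-2b+1}2=\frac{(b-1)(b^2+b-1)}2\le Z .
\]
Let $W$ be the union of the $W_i$ and of finitely many \emph{padding} entries, each smaller than $b^{-(R+1)}$, chosen so that $W$ has mass $Z-1$. Let $Z\mat p_1$ consist of $W$ and one entry $1$. Let $Z\mat p_2$ consist of $W$ and $b$ entries $1/b$. Then $H^*=H(\mat p_2)$. The integrand in (\ref{eq:distance}) is the indicator of $[1/(bZ),1/Z)$, so the distance is $\rho/Z=T$.

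We divide the run of the algorithm into rounds. We claim that after $i$ rounds, for $0\le i\le R$, the remaining entries are as follows. Both marginals contain $W_i,\dots,W_{R-1}$ and the padding. In addition, one marginal, the \emph{leader}, contains $K_i$ copies of $b^{-i}$, and the other contains $bK_i$ copies of $b^{-(i+1)}$.

The claim holds for $i=0$. Suppose that it holds for some $i<R$, and measure entries in units of $b^{-(i+2)}$. The leader has $K_i$ copies of each of $b^2,b^2-1,\dots,b+1$. The other marginal has $K_i$ copies of each of $b^2-1,\dots,b+1$, and $bK_i$ copies of $b$. All other entries are smaller than $b$.

For $k=b^2-1,\dots,b$ in turn, the algorithm therefore matches an entry $k+1$ of the leader with an entry $k$ of the other marginal, and does so $K_i$ times. Each step leaves a remainder $1$ in the leader, which is too small to be selected during these steps. These $(b^2-b)K_i$ steps form the next round. In the original units, the round outputs $W_i$ and $K_i$ copies of $b^{-(i+1)}$. The old leader is left with $(b^2-b)K_i=bK_{i+1}$ copies of $b^{-(i+2)}$. The other marginal keeps $(b-1)K_i=K_{i+1}$ copies of $b^{-(i+1)}$ and becomes the leader. This proves the claim.

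After $R$ rounds, the algorithm outputs $bK_R$ copies of $b^{-(R+1)}$ and then the padding. So the output, like $Z\mat p_2$, consists of $W$ and one further unit of mass. In $Z\mat p_2$ this unit lies in entries of size $1/b$. In the output, a mass $\rho^i-\rho^{i+1}$ lies in entries of size $b^{-(i+1)}$ for each $i<R$, and a mass $\rho^R$ lies in entries of size $b^{-(R+1)}$. Hence
\[
H(\mat g)-H(\mat p_2)=\frac{\log b}Z\Big(\sum_{i<R}i(\rho^i-\rho^{i+1})+R\rho^R\Big)
=\frac{\log b}Z\sum_{i=1}^R\rho^i=(1-\rho^R)\,Tb\log b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:greedy}]
Let $\beta=(2/T)^{1/3}$ and $b=\lfloor\beta\rfloor-1$. Then $b^3+b^2-b\le(b+1)^3\le2/T$, and $b\ge2$ for small $T$. Letting $R\to\infty$ in Lemma \ref{lem:example} gives
\[
\Delta_1(2,T)\ge Tb\log b=(1-o(1))\,T\beta\log\beta .
\]
By (\ref{eq:asymptotic}), this matches the upper bound.
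\end{proof}

For $b=2$, $T=1/5$ and $R\to\infty$, the marginals become $(0.4,0.3,0.15,0.075,\dots)$ and $(0.3,0.2,0.2,0.15,0.075,\dots)$. This case recovers the $0.4$-bit gap of \cite[Appendix H.2]{CKQGK23}, and we claim no novelty for it. Larger values of $b$ separate the two algorithms. Already for $b=4$ and $T=1/38$, the error of Algorithm \ref{alg:greedy} tends to $4/19>0.21$, while the error of Algorithm \ref{alg:two} is below $0.18$ on every pair of marginals at that distance.

Two gaps remain for $m\ge3$. Theorem \ref{thm:two} determines $\Delta_2(m,T)$ only up to an additive $T\log e$. Theorems \ref{thm:greedy} and \ref{thm:many} place the order of $\Delta_1(m,T)$ between $T^{2/3}\log(1/T)$ and $\sqrt T$, and we do not know whether additional marginals change the exponent.

\begin{thebibliography}{99}
\bibitem{CGV17} F.~Cicalese, L.~Gargano and U.~Vaccaro. How to find a joint probability distribution of minimum entropy (almost) given the marginals. In \emph{ISIT}, 2017. arXiv:1701.05243.

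\bibitem{Compton22} S.~Compton. A tighter approximation guarantee for greedy minimum entropy coupling. In \emph{ISIT}, 2022. arXiv:2203.05108.

\bibitem{Compton25} S.~Compton. Efficient $\varepsilon$-approximate minimum-entropy couplings. arXiv:2509.19598, 2025.

\bibitem{CKQGK23} S.~Compton, D.~Katz, B.~Qi, K.~Greenewald and M.~Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. In \emph{AISTATS}, 2023. arXiv:2302.11838.

\bibitem{KDVH17a} M.~Kocaoglu, A.~G. Dimakis, S.~Vishwanath and B.~Hassibi. Entropic causal inference. In \emph{AAAI}, 2017. arXiv:1611.04035.

\bibitem{KDVH17b} M.~Kocaoglu, A.~G. Dimakis, S.~Vishwanath and B.~Hassibi. Entropic causality and greedy minimum entropy coupling. In \emph{ISIT}, 2017. arXiv:1701.08254.

\bibitem{KSS12} M.~Kova\v{c}evi\'c, I.~Stanojevi\'c and V.~\v{S}enk. On the hardness of entropy minimization and related problems. In \emph{IEEE Information Theory Workshop}, 2012. arXiv:1207.1238.

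\bibitem{Li21} C.~T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. \emph{IEEE Transactions on Information Theory}, 2021. arXiv:2006.07955.

\bibitem{PJS11} J.~Peters, D.~Janzing and B.~Sch\"olkopf. Causal inference on discrete data using additive noise models. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2011.

\bibitem{Rossi19} M.~Rossi. Greedy additive approximation algorithms for minimum-entropy coupling problem. In \emph{ISIT}, 2019.

\bibitem{Sason12} I.~Sason. Entropy bounds for discrete random variables via maximal coupling. arXiv:1209.5259, 2012.

\bibitem{SY23} Y.~Y. Shkel and A.~K. Yadav. Information spectrum converse for minimum entropy couplings and functional representations. In \emph{ISIT}, 2023.

\bibitem{Wang26} H.~Wang. The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535, 2026.
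\end{thebibliography}

\end{document}
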